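# Product-Weight Sparsification and a Density-Free Landmark Bound for the Weighted Nyström Method

Claude

*Autonomous unpublished manuscript*

The weighted Nyström method solves the normalized cut eigenproblem on a few weighted landmarks. We show that the number of landmarks it needs is controlled by the spectrum, up to a logarithmic factor. Let $M$ be the normalized adjacency matrix of any similarity graph, let $T=\operatorname{tr}M+\operatorname{tr}M^2$, and let $\kappa$ be the ratio of the total degree to the smallest degree. Then $O(T\epsilon^{-6}\log^2\kappa)$ weighted data points give a normalized Laplacian that is congruent to the full one through an $\epsilon$-near isometry. Every eigenvalue, however small, is therefore reproduced to relative error $\epsilon$, and the extrapolated leading eigenvectors are accurate and nearly orthonormal. No spectral gap, dimension bound, or lower bound on the density is assumed. The linear dependence on $T$ is necessary, as is a nearly logarithmic dependence on $\kappa$. The main tool is an extension of the Batson–Spielman–Srivastava theorem from sums of positive semidefinite matrices to polynomials with such coefficients.

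## 1 Introduction

Normalized cut (Shi & Malik, 2000) clusters data by means of the lowest eigenpairs of a normalized graph Laplacian. For large data sets, these are often computed on a set of landmarks and then extrapolated (Fowlkes, Belongie, Chung, & Malik, 2004). Zhang and Kwok (2009) found that weighting the landmarks improves the result considerably. Their analysis bounds the quantization error of the kernel matrix. It leaves open how many weighted landmarks suffice to reproduce the eigensystem.

The available theory for this question is additive. Convergence rates for sampled Laplacians assume that the similarity is bounded away from zero (von Luxburg, Belkin, & Bousquet, 2008; Rosasco, Belkin, & De Vito, 2010). The analysis of $k$-means landmarks is perturbative and involves an eigengap (Yan, Huang, & Jordan, 2009). Ridge leverage sampling approximates a kernel matrix to additive error (Musco & Musco, 2017). The strongest general eigenvalue result we know is due to Swartworth and Woodruff (2025). Applied to $M$, it gives additive error $\delta$ from about $\|M\|_F^2/\delta^2$ sampled indices.

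An additive error must be smaller than the eigenvalue being estimated, and the eigenvalues that describe clusters can be extremely small. They are also determined by the points between the clusters, where the density is lowest.

For an illustration, take groups numbered $-k,\dots,k$, with $k^{|i|}$ points in group $i$, and put

$$K_{xy}=\begin{cases}1&\text{within a group},\\ 1/2&\text{between consecutive groups},\\ 0&\text{otherwise.}\end{cases}\tag{1.1}$$

This kernel describes two large clusters joined by a thin bridge. Its second Laplacian eigenvalue is at most $n^{-2+o(1)}$, and its smallest degree is $O(\log n)$. The bounds above then give no reduction. A uniform sample of $o(n)$ points will usually miss the middle point and disconnect the graph. Nevertheless, $T\le12$.

In this letter, we prove that every graph with bounded $T$ can be represented to relative accuracy by polylogarithmically many landmarks, and that the number grows only linearly with $T$. The difficulty is that low-density regions act through long paths, and a path is lost if any one of its points is dropped. We therefore sparsify polynomials whose monomials are walks in the graph. The final weights solve a linear system on the surviving points.

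Section 2 recalls the method, and section 3 states the main theorem. Section 4 develops sparsification with product weights, which section 5 uses to choose the landmarks. Related work is discussed in section 6, lower bounds are given in section 7, and section 8 concludes. Most proofs are in the appendixes.

## 2 The Weighted Nyström Method

Let $X=\{1,\dots,n\}$. Let $K$ be a symmetric matrix with nonnegative entries and positive degrees $d_x=\sum_yK_{xy}$. It need not be positive semidefinite. Put

$$D=\operatorname{diag}(d),\qquad P=D^{-1}K,\qquad M=D^{-1/2}KD^{-1/2},\qquad L=I-M.$$

The eigenvalues of $L$ are $0=\sigma_1\le\dots\le\sigma_n\le2$. For $h=D^{1/2}f$,

$$h^\top Lh=\mathcal E(f):=\tfrac12\sum_{x,y}K_{xy}(f_x-f_y)^2 .$$

A weight vector $w\in[0,\infty)^X$ has as its landmarks the set $Z=\{x:w_x>0\}$, of size $m$. By proposition 3 of Zhang and Kwok (2009), their method diagonalizes the *landmark graph*, whose edge weights are $w_xw_yK_{xy}$. Its degrees $\tilde d_x=w_x(Kw)_x$ are required to be positive on $Z$.

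Let $\Theta$ be diagonal, with $\Theta_{xx}=w_x^2d_x/\tilde d_x$ on $Z$ and zero elsewhere. Define

$$\tilde M=\Theta^{1/2}M\Theta^{1/2},\qquad \tilde L=I-\tilde M,\qquad G=M\Theta^{1/2}.$$

Thus $\tilde M$ is the normalized adjacency matrix of the landmark graph, padded with zeros to order $n$. The eigenvalues $\tilde\sigma_1\le\dots\le\tilde\sigma_n$ of $\tilde L$ are those of the landmark Laplacian, together with $n-m$ ones.

**Algorithm 1: Weighted Nyström Method for Normalized Cut**

1. Form $\tilde M_{xy}=w_xw_yK_{xy}/(\tilde d_x\tilde d_y)^{1/2}$ for $x,y\in Z$.
2. Compute its eigenvalues $1-\tilde\sigma$ and orthonormal eigenvectors $\tilde\phi$.
3. Extrapolate by $\hat\phi=G\tilde\phi/(1-\tilde\sigma)$, where $G_{xy}=K_{xy}w_y/(d_x\tilde d_y)^{1/2}$.

This differs from the original algorithm in one respect: step 3 uses the exact degree $d_x$ in place of the estimate $(Kw)_x$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $C,c$ are positive absolute constants that may change from line to line. We write $A'\approx_\epsilon A$ if $e^{-\epsilon}A\preceq A'\preceq e^{\epsilon}A$.

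## 3 A Density-Free Landmark Bound

Define

$$T=T(M)=\operatorname{tr}M+\operatorname{tr}M^2\ \ge1,\qquad \kappa=\frac{\sum_xd_x}{\min_xd_x}\ \ge n .$$

**Theorem 1.** *For every $K$ and every $0<\epsilon\le1/2$, there are weights with*

$$m\le C\,T\,\epsilon^{-6}\log^2(2\kappa)$$

*landmarks, and a matrix $Y\in\mathbb R^{n\times n}$, such that*

$$\tilde L=Y^\top LY,\qquad \|Y^\top Y-I\|\le\epsilon,\qquad \|G-Y\tilde M\|\le\epsilon .\tag{3.1}$$

The first two conditions say that the Laplacians differ only by a nearly orthogonal change of variables. The third says that Nyström extrapolation carries out this change of variables. Relative perturbation arguments in the manner of Eisenstat and Ipsen (1995) give the following consequences, proved in appendix E.

**Corollary 1.** *Suppose that equation 3.1 holds.*

1. *For every $j$, $|\tilde\sigma_j-\sigma_j|\le\epsilon\sigma_j$.*
2. *Let $\tilde\sigma\le1/2$ and $0<g\le1$. The extrapolated eigenvector $\hat\phi$ is within distance $5\epsilon/g$ of the span of the eigenvectors of $L$ with $|\sigma_j-\tilde\sigma|\le g\tilde\sigma$.*
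3. *The Gram matrix of all extrapolated eigenvectors with $\tilde\sigma\le1/2$ is within $8\epsilon$ of the identity in spectral norm.*

Suppose that $K$ is positive semidefinite with unit diagonal. Then $\kappa\le n^2$, and

$$T\le2\operatorname{tr}M=2\sum_x\frac1{d_x}\le2\operatorname{rank}K .$$

For the gaussian kernel $\exp(-\|x-y\|^2/h^2)$, it follows that $T\le2e^4N$ whenever the data can be covered by $N$ balls of radius $h$. This holds in any dimension, however unevenly the balls are populated. Since theorem 1 uses only the matrix $K$, it also covers nonvectorial data.

## 4 Sparsification with Product Weights

**4.1 Multi-affine Polynomials.** Batson, Spielman, and Srivastava (2012) sparsify a sum in which each term has its own weight. In a landmark graph, each edge receives a product of two weights. We therefore consider

$$F(u)=\sum_{e\subseteq X,\ |e|\le\ell}A_e\prod_{y\in e}u_y,\qquad A_e\succeq0 ,\tag{4.1}$$

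and call it a *positive multi-affine polynomial* of degree $\ell$. Its *order* is the order of the matrices $A_e$.

**Theorem 2.** *Let $F$ be a positive multi-affine polynomial of degree $\ell$ and order $r$, and let $0<\epsilon\le1$. There is a vector $u\ge0$ with at most $C\ell^2r/\epsilon^2$ nonzero entries such that $F(u)\approx_\epsilon F(\mathbf 1)$.*

The proof is in appendix A. The case $\ell=1$ is the theorem of Batson et al. (2012), in the form given by de Carli Silva, Harvey, and Sato (2016).

The case $\ell=2$ shows that in any graph, $O(r/\epsilon^2)$ weighted landmarks preserve $\mathcal E$ on a prescribed $r$-dimensional space. With diagonal coefficients, the theorem gives a weighted induced subgraph on $O(\ell^2r/\epsilon^2)$ vertices that preserves the counts of any $r$ patterns on $\ell$ vertices to relative error, however rare the patterns are.

Preserving $\mathcal E$ on the low eigenspace does not yet prove theorem 1, because the landmark graph may acquire additional small eigenvalues. To prevent this, we must preserve paths.

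**4.2 Walk Polynomials.** Partition $X$ into *anchors* $\mathcal A$ and *relays* $\mathcal B$. Let $u\ge0$ equal one on $\mathcal A$, and put

$$U=\operatorname{diag}(u),\qquad M_u=U^{1/2}MU^{1/2}.$$

For a walk $\omega=(a,x_1,\dots,x_k,b)$ with $a,b\in\mathcal A$, $k\ge0$, and all $x_i\in\mathcal B$, define

$$c_\omega(u)=\sqrt{d_ad_b}\;M_{ax_1}u_{x_1}M_{x_1x_2}\cdots u_{x_k}M_{x_kb}.$$

A *walk polynomial* of degree $\ell$ is a sum $\sum_\omega c_\omega(u)A_{ab}$ over all such walks with $k\le\ell$, where $A_{ab}\succeq0$ depends only on the endpoints. Since walks can revisit points, it is not multi-affine. The bound on $T$ makes the contribution of revisits small at most points.

**Proposition 1.** *Let $\ell\ge2$, $0<\delta\le\min\{1/100,1/(2\ell)\}$, and $\delta'=\delta\log(1/\delta)$. Let $E\in\mathbb R^{n\times n}$ satisfy $\|E\|\le2$. Consider finitely many polynomials $F_i$ of degree $\ell$ in $(u_y)_{y\in\mathcal B}$, each either positive multi-affine or a walk polynomial. If there are walk polynomials, assume that $\|M_{\mathcal{BB}}\|\le1-\delta'$. Let $\bar T$ be an upper bound for $T(M)$, for $\|E\|_F^2$, and for the sum of the orders of the $F_i$.*

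*Then there is a vector $u\in[0,2n^{11}]^X$, equal to one on $\mathcal A$ and with at most $C\bar T/\delta^2$ nonzero entries in $\mathcal B$, and there is an orthogonal matrix $Q=I_{\mathcal A}\oplus Q_{\mathcal B}$, such that*

1. *$F_i(u)\approx_{\ell\delta}F_i(\mathbf 1)$ for all $i$;*
2. *$\|U^{1/2}E-QE\|\le\delta'$ and $\|M_u-QMQ^\top\|\le\delta'$;*
3. *$T(M_u)+\|U^{1/2}E\|_F^2\le15\bar T$ and $\|M\operatorname{diag}(Pu)M\|\le2$.*

The proof is in appendix B.

## 5 Choosing the Landmarks and Their Weights

In this section and in appendixes C and D, $\epsilon$ is smaller than a suitable absolute constant. We write $L'\sim L$ if $L'=Y^\top LY$ for some $Y$ with $\|Y-I\|\le C\epsilon$. Up to the value of $C$, this relation is symmetric and transitive.

For positive semidefinite matrices,

$$L'\approx_{C\epsilon}L\quad\Longrightarrow\quad L'\sim L.\tag{5.1}$$

To see this, take $Y=L^{-1/2}(L^{1/2}L'L^{1/2})^{1/2}L^{-1/2}$ on the common range and $Y=I$ on the common kernel. Then $YLY=L'$, and operator monotonicity of the square root gives $Y\approx_{C\epsilon}I$.

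**5.1 Anchors.** The first step deletes nothing. It raises the weights of $O(T)$ points by an amount that hardly changes the spectrum, but makes the random walk reach these points quickly.

**Proposition 2.** *There are weights $w^{(1)}\in[1,3n^{11}]^X$ and a set $\mathcal A$ of at most $CT$ points with the following properties. Let $\Theta_1,M_1,L_1$ be the matrices of the reweighted graph, and let $\mathcal B=X\setminus\mathcal A$. Then*

1. *$L_1\sim L$, $\|M_1-M\|\le C\epsilon$, and $\|\Theta_1^{1/2}M-M\|\le C\epsilon$;*
2. *$T(M_1)+\|\Theta_1^{1/2}M\|_F^2\le CT$;*
3. *$(L_1)_{\mathcal{BB}}\succeq(\epsilon^2/3)I$.*

The proof is in appendix C.

**5.2 Relays.** Walks between anchors are now short, so proposition 1 can thin the relays while preserving the effective conductances between anchors. The resulting matrix $M_u$ is not itself a normalized adjacency matrix. We turn it into one by extending the vector $(\sqrt{d_a})_{a\in\mathcal A}$ harmonically.

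**Algorithm 2: Relay Selection**

1. Apply proposition 1 to the walk polynomials with coefficients $A_{ab}=\frac12(e_a-e_b)(e_a-e_b)^\top$ and $A_{ab}=e_ae_a^\top$.
2. Join to $\mathcal A$ each connected component of $M_u$ that has norm above $\epsilon$. To do so, give small positive values to the zero entries of $u$ along a shortest path.
3. Put $\psi_a=\sqrt{d_a}$ on $\mathcal A$, and solve $\psi_x=(M_u\psi)_x$ for $x\in\mathcal B$.
4. Return $w_x=\psi_x\sqrt{u_x/d_x}$.

**Proposition 3.** *Suppose that $L_{\mathcal{BB}}\succeq\gamma I$, where $0<\gamma\le1$. Let $\|E\|\le2$ and $\bar T\ge\max\{T,|\mathcal A|,\|E\|_F^2\}$. Algorithm 2, with the parameters of appendix D, gives weights with at most*

$$C\bar T(\gamma\epsilon)^{-2}\log^2\frac{\kappa}{\gamma\epsilon}$$

*landmarks. For some orthogonal $Q$, they satisfy*

$$Q^\top\tilde LQ\sim L,\qquad \|E^\top\Theta^{1/2}-Q^\top\tilde M\|\le C\epsilon+\|E-M\|.$$

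**Proof of Theorem 1.** If $\epsilon<1/n$, take $w=\mathbf 1$ and $Y=I$. Otherwise apply proposition 2. The new graph has degree ratio at most $9\kappa^{23}$. Apply proposition 3 to it, with

$$\gamma=\epsilon^2/3,\qquad E=\Theta_1^{1/2}M,\qquad \bar T=CT,$$

and obtain weights $w^{(2)}$ with matrix $\Theta_2$.

The entrywise product $w=w^{(1)}w^{(2)}$ has the stated number of landmarks. Its matrix is $\Theta=\Theta_1\Theta_2$, so $G=E^\top\Theta_2^{1/2}$. Since $\|E-M_1\|\le C\epsilon$, we have

$$Q^\top\tilde LQ\sim L_1\sim L,\qquad \|G-Q^\top\tilde M\|\le C\epsilon .$$

Hence $\tilde L=Y^\top LY$ with $\|Y-Q^\top\|\le C\epsilon$. This is equation 3.1 with $C\epsilon$ in place of $\epsilon$, and rescaling $\epsilon$ finishes the proof. ∎

## 6 Discussion

**6.1 Relationship with Spectral Sparsification.** Our barrier function comes from Batson et al. (2012). Dimension-free variants appear in Cohen, Nelson, and Woodruff (2016) and in Chkifa, Dolbeault, Krieg, and Ullrich (2026). Sparsification by repeated partial coloring is due to Reis and Rothvoss (2020), and was developed by Lau, Wang, and Zhou (2025), Friedland (2026), and Vaughn (2026). These sparsification theorems concern functions that are linear in the weights. We change one weight at a time, which allows a polynomial to be treated almost as a linear function.

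Spielman's construction of light vertex subsets (Abouzaid et al., 2026) also applies a barrier to an induced subgraph. It gives a one-sided bound without weights.

**6.2 Sampling and Graph Reduction.** The use of weaker tolerances for smaller singular values in appendix B is taken from Swartworth and Woodruff (2025). The expansion of a Schur complement into walks is classical, and Durfee, Gao, Goranci, and Peng (2019) use it for sampling. Steps 3 and 4 of algorithm 2 are a Doob transform.

Schur complements, subspace sparsifiers (Li & Schild, 2018), and coarsenings (Loukas, 2019) give relative spectral guarantees by creating new edge weights or merging vertices. The Nyström method has only the $m$ numbers $w_x$ at its disposal and must evaluate the original kernel. Jourdan, Schwartzman, Macgregor, and Sun (2025) also use reweighted induced subgraphs. Their guarantee concerns the kernel $k$-means form of the cut objective rather than the eigensystem.

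**6.3 Complexity.** Given the weights and degrees, algorithm 1 takes $O(m^3)$ time, plus $O(mn)$ per eigenvector. Our choice of weights is deterministic, but it reads all of $K$ and uses spectral decompositions. Theorem 1 is thus a statement about what weighted landmarks can achieve, and we do not claim a fast selection procedure.

Reading $\Omega(n^2)$ entries is unavoidable in general. Take two equal blocks with unit diagonal and off-diagonal entries $1/2$. Whether $\sigma_2$ is zero depends on whether a single small entry joins the blocks.

## 7 Lower Bounds

Neither parameter can be removed from theorem 1. The proof of the next proposition is in appendix E.

**Proposition 4.** *Let $R\ge1$ be an integer and let $\epsilon\le1/10$.*

1. *There is a graph with $T\le4R$ for which part 1 of corollary 1 requires $m\ge cR/\epsilon^2$.*
2. *Take $R$ disjoint copies of the kernel in equation 1.1, with $k\ge2$. This kernel is positive semidefinite, has unit diagonal, and has $T\le12R$. Equation 3.1 requires $m\ge R(2k-1)$.*

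For $R=1$ and large $k$, the second bound is of order $\log\kappa/\log\log\kappa$. So at fixed accuracy and bounded $T\ge12$, the worst-case number of landmarks lies between the orders $\log\kappa/\log\log\kappa$ and $\log^2\kappa$.

## 8 Conclusion

Every similarity graph has a reweighted induced subgraph, of size nearly linear in $\operatorname{tr}M+\operatorname{tr}M^2$, that reproduces its normalized eigensystem to relative accuracy. The weights that achieve this are obtained by preserving walks, and they need not resemble an estimate of the density.

We have not determined the best exponents. That of $1/\epsilon$ lies between 2 and 6, and that of $\log\kappa$ between 1 and 2. It would also be useful to find the landmarks in time close to that of reading the kernel matrix.

## Appendix A: Proof of Theorem 2

Let $J$ be a set of $N$ indices. A *test* consists of a map $\Lambda_i$ from $\{-1,0,1\}^J$ to symmetric matrices with $\Lambda_i(0)=0$, a matrix $\Gamma_i\succeq0$, and a number $a_i\ge\max\{1,\|\Gamma_i\|\}$. Its *cost* is $a_i\operatorname{tr}\Gamma_i$.

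Given finitely many tests, call $z$ *admissible* if $\|\Lambda_i(z)\|\le1$ for all $i$. When $z_y=0$, write $H_{iy}^\pm=\Lambda_i(z\pm e_y)-\Lambda_i(z)$.

**Lemma 1.** *Suppose that at every admissible $z$ there are matrices $\Gamma_{iy}\succeq0$, for the indices with $z_y=0$, such that*

$$-\Gamma_{iy}\preceq H_{iy}^\pm\preceq\Gamma_{iy},\qquad \pm(H_{iy}^++H_{iy}^-)\preceq\frac{\Gamma_{iy}}{8a_i},\qquad \sum_y\Gamma_{iy}\preceq\Gamma_i .\tag{A.1}$$

*If $N\ge512\,(16+\text{total cost})$, then some admissible $z$ has at least $N/8$ entries equal to $-1$.*

**Proof.** Add the scalar test $(4/N)\sum_yz_y$, which has cost 16. Then add the negative of every test. The new total cost $\Sigma$ is at most $N/256$. Define

$$\Phi(b,z)=\sum_ia_i\operatorname{tr}\!\big(\Gamma_i(bI-\Lambda_i(z))^{-1}\big).$$

Start from $b=1/2$ and $z=0$. We make $\lceil N/2\rceil$ steps. Each step raises $b$ by $1/(2N)$ and sets one zero entry of $z$ to $\pm1$. We maintain $\Lambda_i(z)\prec bI$ for all $i$, and $\Phi\le2\Sigma$. Since $b\le1$, the vector $z$ stays admissible.

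In a step, first raise $b$, and put $R_i=(bI-\Lambda_i(z))^{-1}$ for the new value. This lowers $\Phi$ by at least $\Psi/(2N)$, where $\Psi=\sum_ia_i\operatorname{tr}(\Gamma_iR_i^2)$. Set

$$\alpha_y=\sum_i\operatorname{tr}(R_i\Gamma_iR_i\Gamma_{iy}),\qquad \beta_y=\sum_ia_i\operatorname{tr}(R_i\Gamma_{iy}).$$

Then $\sum_y\alpha_y\le\Psi$ and $\sum_y\beta_y\le2\Sigma$. At least $N/2$ entries are still zero, so one of them has

$$\alpha_y\le4\Psi/N,\qquad \beta_y\le8\Sigma/N\le1/32 .$$

Fix this $y$. Let $H$ be either of the matrices $H_{iy}^\pm$, and let $t_i=\operatorname{tr}(R_i\Gamma_{iy})\le\beta_y/a_i$. We can write $H=\Gamma_{iy}^{1/2}H_0\Gamma_{iy}^{1/2}$ with $\|H_0\|\le1$. Hence

$$\|R_i^{1/2}HR_i^{1/2}\|\le t_i\le1/2,\qquad HR_iH\preceq t_i\Gamma_{iy}.$$

Both signs therefore preserve $\Lambda_i\prec bI$, and

$$(R_i^{-1}-H)^{-1}\preceq R_i+R_iHR_i+2t_iR_i\Gamma_{iy}R_i .$$

Averaged over the two signs, the increase in $\Phi$ is at most $(1/16+2\beta_y)\alpha_y\le\Psi/(2N)$. One of the signs thus keeps $\Phi\le2\Sigma$.

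At the end, at least $N/2$ entries are nonzero and $\sum_yz_y\le N/4$. So at least $N/8$ entries equal $-1$. ∎

**Proof of Theorem 2.** Start from $u=\mathbf 1$. Let $J$ be the current support, $s=|J|$, and $\eta=\sqrt{r/s}$. Continue while $s>C_1\ell^2r/\epsilon^2$. We first choose a large constant $C_0$, and then a much larger constant $C_1$.

Put $u'_y=u_y(1+z_y)$. By positivity, $F(u')$ vanishes on the kernel of $F(u)$. We may therefore pass to coordinates in which $F(u)=I$. Use the test

$$\Lambda(z)=\frac{F(u')-I}{C_0\ell\eta}.\tag{A.2}$$

Let $\Gamma_y$ be the sum of the terms of $F(u')$ that contain $y$, divided by $C_0\ell\eta$. If $z_y=0$, then $H_y^\pm=\pm\Gamma_y$.

At an admissible $z$ we have $F(u')\preceq2I$, and each term contains at most $\ell$ variables. Hence $\sum_y\Gamma_y\preceq2I/(C_0\eta)$, and the cost is at most $4s/C_0^2$.

Lemma 1 now removes at least $s/8$ points, with $F(u')\approx_{2C_0\ell\eta}F(u)$. Repeat this step. The values of $\eta$ increase geometrically and never exceed $\epsilon/(\ell\sqrt{C_1})$, so the errors sum to at most $\epsilon$. ∎

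## Appendix B: Proof of Proposition 1

Put $\Omega(u)=M\operatorname{diag}(Pu)M$. Add to the given polynomials the positive multi-affine scalar

$$F_0(u)=\operatorname{tr}M_u+\sum_{x\ne y}u_xu_yM_{xy}^2+\|U^{1/2}E\|_F^2+\operatorname{tr}\Omega(u).$$

We have $F_0(\mathbf 1)\le3\bar T$, so part 1 gives $F_0(u)\le5\bar T$. Also $\sum_y(M_u)_{yy}^2\le\|M_u\|\operatorname{tr}M_u$. The first bound in part 3 therefore follows from parts 1 and 2.

We again work in stages, starting from $u=\mathbf 1$. Let $s$ be the size of the support of $u$ in $\mathcal B$, and let $\eta=\sqrt{\bar T/s}$. Continue while $s>C_1\bar T/\delta^2$. Assuming that parts 1 to 3 hold at the start of a stage, we show that the stage removes at least $s/16$ points and adds errors of at most

$$2C_0\ell\eta\ \text{ in part 1},\qquad CC_0\,\eta\log(1/\eta)\ \text{ in part 2},\qquad C_0\eta\ \text{ in }\|\Omega\|.\tag{B.1}$$

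The values of $\eta$ increase geometrically and are at most $\delta/\sqrt{C_1}$. For $C_1$ large compared with $C_0$, the three sums are at most $\ell\delta$, $\delta'$, and $1$. Since $\|\Omega(\mathbf 1)\|=1$, this closes the induction. There are at most $1+\log n/\log(16/15)$ stages, and each at most doubles a weight, so $u\le2n^{11}$.

*The free points.* The numbers $p_y=(M_u)_{yy}+\|M_ue_y\|^2$ sum to at most $15\bar T$. Let $J$ consist of the $\lceil s/2\rceil$ surviving relays with the smallest $p_y$. Then $p_y\le30\eta^2$ on $J$. Put $z=0$ outside $J$, and define

$$u'=u(1+z),\qquad S=\operatorname{diag}(1+z)^{1/2}.$$

*Tests for part 2.* Let $\Xi$ consist of the rows in $\mathcal B$ of the matrix $[\,U^{1/2}E\ \ M_u\,]$. Then $\|\Xi\|\le4$ and $\|\Xi\|_F^2\le15\bar T$.

Put $t_j=2^{2-j}$ and $\delta_j=C_0\eta/t_j$. Let $j_*$ be the last index with $\delta_j\le1/8$. Let $\mathcal V_j$ be spanned by the left singular vectors of $\Xi$ with singular value above $t_j$, so that $\mathcal V_0=\{0\}$.

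For $1\le j\le j_*$, use as a test the compression of $\operatorname{diag}(z)/\delta_j$ to $\mathcal V_j$. It satisfies equation A.1 with $\Gamma=I/\delta_j$. The total cost is

$$\sum_j\frac{t_j^2\dim\mathcal V_j}{(C_0\eta)^2}\le\frac{4\|\Xi\|_F^2}{3(C_0\eta)^2}\le\frac{20s}{C_0^2}.$$

Suppose that $z$ is admissible for these tests. On $\mathcal V_j$, the singular values of $S$ are within $\delta_j$ of one. For a unit vector $h\in\mathcal V_j\ominus\mathcal V_{j-1}$ and any $h'\in\mathcal V_{j-1}$,

$$|\langle Sh,Sh'\rangle|\le\delta_j\|h'\|\le2\delta_j\|Sh'\|.$$

Restrict $S$ to the layer $\mathcal V_j\ominus\mathcal V_{j-1}$, subtract its projection onto $S\mathcal V_{j-1}$, and take the polar factor. The result is an isometry from the layer into $S\mathcal V_j\ominus S\mathcal V_{j-1}$, and it is within $5\delta_j$ of $S$.

These isometries have mutually orthogonal ranges. They therefore extend to an orthogonal map $Q'$ of $\mathbb R^{\mathcal B}$, and

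$$\|(S-Q')\Xi\|\le\sum_{j\le j_*}5\delta_jt_{j-1}+3t_{j_*}\le CC_0\,\eta\log(1/\eta).$$

Extend $Q'$ by the identity on $\mathcal A$. Both $\|(S-Q')U^{1/2}E\|$ and $\|SM_uS-Q'M_uQ'^\top\|$ are then at most three times this bound. This is the second estimate in equation B.1, with $Q$ the product of the matrices $Q'$ over all stages.

The estimate holds at every admissible $z$. In particular, when walk polynomials are present,

$$\|(M_{u'})_{\mathcal{BB}}\|\le\|M_{\mathcal{BB}}\|+\delta'\le1 .\tag{B.2}$$

*Tests for part 1.* For each polynomial, use the test in equation A.2. The multi-affine case was checked in appendix A.

For a walk polynomial, fix an admissible $z$ and a point $y\in J$ with $z_y=0$. Let $F^{(j)}$ be the part of $F(u')$ that comes from walks visiting $y$ exactly $j$ times. Cutting out the loop between the first two visits shortens a walk and keeps its endpoints. The loop and the shortened walk together determine the original walk. Hence $F^{(j+1)}\preceq\theta F^{(j)}$ for $j\ge1$, where, by equation B.2,

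$$\theta=\sum_{k=1}^{\ell}\big[(M_{u'})_{\mathcal{BB}}^k\big]_{yy}\le(M_u)_{yy}+\ell\|M_{u'}e_y\|^2\le2\ell p_y\le60\ell\eta^2 .$$

Doubling $u_y$ changes $F(u')$ by $\sum_{j\ge1}(2^j-1)F^{(j)}$. Deleting $y$ changes it by $-\sum_{j\ge1}F^{(j)}$. Since $\theta\le1/4$, both changes lie between $-3F^{(1)}$ and $3F^{(1)}$, and their sum lies between $0$ and $6\theta F^{(1)}$.

Take $\Gamma_y=3F^{(1)}/(C_0\ell\eta)$. A walk visits at most $\ell$ relays, so $\sum_y\Gamma_y\preceq aI$ with $a=6/(C_0\eta)$. The middle condition in equation A.1 becomes $2\theta\le1/(8a)$, which holds because $\ell\eta$ is small. All polynomial tests together cost at most $72s/C_0^2$.

*The test for $\Omega$.* The function $\Omega$ is linear in $u$ with positive semidefinite coefficients. Use the test $(\Omega(u')-\Omega(u))/(C_0\eta)$, with $\Gamma=\Omega(u)/(C_0\eta)$ and $a=2/(C_0\eta)$. Its cost is at most $10s/C_0^2$.

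For large $C_0$ and $C_1$, lemma 1 applies to all these tests at once, with $N\ge s/2$. It removes at least $s/16$ points and gives equation B.1. ∎

## Appendix C: Proof of Proposition 2

Let $\mathcal V$ be the span of the eigenvectors of $L$ with eigenvalue at most $1/2$, and let $\Pi$ project onto it. Then $\dim\mathcal V\le4T$. For $h=D^{1/2}f\in\mathcal V$, consider the two quadratic forms

$$\tfrac12\sum_{x\ne y}(v_x+v_y+v_xv_y)K_{xy}(f_x-f_y)^2,\qquad \sum_{x\ne y}v_xv_yK_{xy}f_x^2 .\tag{C.1}$$

They are positive multi-affine in $v$. At $v=\mathbf 1$, they are at most $3h^\top Lh$ and $\|h\|^2$, respectively.

Apply proposition 1 to these forms, with every point a relay, $E=M$, $\ell=2$, and $\delta=1/100$. We obtain a vector $v$ whose support $\mathcal A$ has at most $CT$ points. With $V=\operatorname{diag}(v)$,

$$\|V^{1/2}M\|,\ \ \|M_v\|,\ \ \|\operatorname{diag}(Pv)^{1/2}M\|\le2,\qquad \|M(V-I)M\|\le\tfrac12 .\tag{C.2}$$

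Put $\alpha=\epsilon^2$ and $w=w^{(1)}=\mathbf 1+\alpha v$. Let $q=Pw=\mathbf 1+\alpha Pv$, so that $\Theta_1=\operatorname{diag}(w/q)$.

*Part 2.* We have $\Theta_1\preceq I+V$, and $M$ has nonnegative entries. Hence

$$T(M_1)\le T(M)+T(M_v)+2\|V^{1/2}M\|_F^2\le CT .$$

The bound on $\|\Theta_1^{1/2}M\|_F^2$ follows in the same way.

*Part 1.* Write $\Theta_1^{1/2}=I+E_+-E_-$, where $E_\pm$ are nonnegative and diagonal, with

$$(E_+)_{xx}\le\sqrt{\alpha v_x},\qquad (E_-)_{xx}\le\min\{1,\sqrt{\alpha(Pv)_x}\}.$$

Equation C.2 gives $\|E_\pm M\|\le2\epsilon$ and $\|E_+ME_+\|\le2\alpha$. Together with $\|E_-\|\le1$, this proves the two norm bounds.

For the congruence, put $S=\operatorname{diag}(wq)^{1/2}\succeq I$. Every $h\in\mathcal V$ has the form $Mh'$ with $\|h'\|\le2\|h\|$. So equation C.2 bounds $\sum_xv_xh_x^2$ and $\sum_x(Pv)_xh_x^2$ by $C\|h\|^2$. The second form in equation C.1, together with $v_xM_{xx}\le2$, gives the same bound for $\sum_xv_x(Pv)_xh_x^2$. Therefore $h^\top(S^2-I)h\le C\alpha\|h\|^2$, and

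$$\|(S^{-1}-I)h\|\le\|(S-I)h\|\le C\epsilon\|h\|\qquad(h\in\mathcal V).\tag{C.3}$$

Next, $SL_1S=L+N$, where $N\succeq0$ comes from the added edge weights $(w_xw_y-1)K_{xy}$. The first form in equation C.1 gives $h^\top Nh\le C\alpha\,h^\top Lh$ on $\mathcal V$.

Let $Y_1=S\Pi+(I-\Pi)$, so that $\|Y_1-I\|\le C\epsilon$. For $h\in\mathcal V$ and $e\perp\mathcal V$,

$$\begin{aligned}(Sh)^\top L_1(Sh)&=(1+O(\alpha))\,h^\top Lh,\\ e^\top L_1e&=(1+O(\epsilon))\,e^\top Le,\\ e^\top L_1Sh&=e^\top(S^{-1}-I)Lh+(S^{-1}e)^\top Nh .\end{aligned}$$

The second line uses $e^\top Le\ge\|e\|^2/2$.

Both terms in the third line are at most $C\epsilon\|e\|(h^\top Lh)^{1/2}$ in absolute value. For the first term, apply equation C.3 to $Lh\in\mathcal V$. For the second, use the Cauchy–Schwarz inequality for $N$, together with

$$(S^{-1}e)^\top N(S^{-1}e)\le e^\top L_1e\le2\|e\|^2 .$$

Thus $Y_1^\top L_1Y_1\approx_{C\epsilon}L$, and equation 5.1 gives $L_1\sim L$.

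*Part 3.* Let $f$ vanish on $\mathcal A$. Put $h=D^{1/2}f$ and $\zeta=\sum_xd_x(Pv)_xf_x^2$. In the reweighted graph, $f$ has energy $\mathcal E_1=h^\top Lh+\alpha\zeta$ and degree-weighted squared norm $\|h\|^2+\alpha\zeta$.

By Jensen's inequality, equation C.2, and $M^2\succeq I-2L$,

$$\zeta=\sum_yv_yd_y(Pf^2)_y\ge\|V^{1/2}Mh\|^2\ge\tfrac12\|h\|^2-2h^\top Lh .$$

Hence $\alpha\|h\|^2\le2\mathcal E_1$, and so $\|h\|^2+\alpha\zeta\le3\mathcal E_1/\alpha$. ∎

## Appendix D: Proof of Proposition 3

Since $M_{\mathcal{BB}}$ has nonnegative entries, its norm equals its largest eigenvalue, which is at most $1-\gamma$. Take

$$\ell=\Big\lceil C_2\gamma^{-1}\log\frac{\kappa}{\gamma\epsilon}\Big\rceil,\qquad \delta=\frac\epsilon\ell .$$

For large $C_2$, we have $\delta'\le\epsilon\gamma/2$. Summing over walks of all lengths, define

$$\mathcal S(u)=\tfrac12\sum_\omega c_\omega(u)(e_a-e_b)(e_a-e_b)^\top,\qquad \mathcal D(u)=\sum_\omega c_\omega(u)e_ae_a^\top .$$

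These series converge when $\|(M_u)_{\mathcal{BB}}\|<1$. Let $\rho$ be diagonal, with $\rho_{aa}=\mathcal D(u)_{aa}/d_a$ on $\mathcal A$ and ones on $\mathcal B$. The Neumann series shows that

$$\text{the Schur complement of }\rho-M_u\text{ onto }\mathcal A\text{ is }D_{\mathcal A}^{-1/2}\mathcal S(u)D_{\mathcal A}^{-1/2}.\tag{D.1}$$

At $u=\mathbf 1$, the identity $M\sqrt d=\sqrt d$ gives $\rho=I$. Consequently $f_{\mathcal A}^\top\mathcal S(\mathbf 1)f_{\mathcal A}=\mathcal E(f)$, where $f$ is the extension of $f_{\mathcal A}$ with least energy.

*Step 1: thinning.* Apply proposition 1 to the truncations of $\mathcal S$ and $\mathcal D$ to degree $\ell$. The resulting $u$ satisfies $\|(M_u)_{\mathcal{BB}}\|\le1-\gamma/2$.

We show that longer walks are negligible. Let $\xi_0$ equal $\sqrt d$ on $\mathcal A$ and zero elsewhere, and let $\xi_i=\Pi_{\mathcal B}UM\xi_{i-1}$, where $\Pi_{\mathcal B}$ is the coordinate projection. For $i\ge1$, the vector $\xi_i$ is $U^{1/2}(M_u)_{\mathcal{BB}}^{i-1}(M_u)_{\mathcal{BA}}\xi_0$. So for all $i\ge0$,

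$$\|\xi_i\|\le4\Big(2n^{11}\sum_xd_x\Big)^{1/2}(1-\gamma/2)^i .$$

Consider the walks with $k$ relay visits whose step number $i\in\{0,\dots,k\}$ goes from $x$ to $y$. Their total weight is

$$\xi_i(x)M_{xy}\xi_{k-i}(y)\le32\kappa^{12}(1-\gamma/2)^kK_{xy}.$$

Along any such walk, $(f_a-f_b)^2$ is at most $k+1$ times the sum of the squared increments of $f$. The walks with $k>\ell$ therefore contribute to $\mathcal S(u)$ at most

$$\sum_{k>\ell}32\kappa^{12}(k+1)^2(1-\gamma/2)^k\,\mathcal S(\mathbf 1)\preceq\epsilon\,\mathcal S(\mathbf 1).$$

Taking $i=0$ shows likewise that they contribute at most $\epsilon\mathcal D(\mathbf 1)$ to $\mathcal D(u)$. Both estimates also hold for $u=\mathbf 1$. Part 1 of proposition 1 now gives

$$\mathcal S(u)\approx_{C\epsilon}\mathcal S(\mathbf 1),\qquad \|\rho-I\|\le C\epsilon .\tag{D.2}$$

*Step 2: reconnecting.* Every point is within $\ell$ steps of $\mathcal A$ in the given graph. Otherwise some $x$ would satisfy

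$$\sqrt{d_x}=\big(M_{\mathcal{BB}}^\ell\sqrt{d_{\mathcal B}}\big)_x\le(1-\gamma)^\ell\Big(\sum_yd_y\Big)^{1/2},$$

contrary to the choice of $\ell$.

Since $\|M_u\|_F^2\le C\bar T$, at most $C\bar T/\epsilon^2$ components of $M_u$ have norm above $\epsilon$. Step 2 of the algorithm thus adds at most $C\bar T\ell/\epsilon^2$ points. The whole support has size at most $C\bar T\ell^2/\epsilon^2$, which is the stated bound.

Every $\mathcal S(u)$ vanishes on the kernel of $\mathcal S(\mathbf 1)$. By continuity, sufficiently small new values therefore preserve equation D.2, and preserve part 2 of proposition 1 with the bound $\epsilon\gamma$. From now on, $u$ denotes the modified vector.

*Step 3: congruence.* Put $L'=Q^\top(\rho-M_u)Q$. Since $Q$ is the identity on $\mathcal A$ and $\rho$ is the identity on $\mathcal B$, we have $\|\Pi_{\mathcal B}(L'-L)\|\le\epsilon\gamma$. In particular, $L'_{\mathcal{BB}}\approx_{2\epsilon}L_{\mathcal{BB}}$. By equations D.1 and D.2, the Schur complements of $L'$ and $L$ onto $\mathcal A$ are related by $\approx_{C\epsilon}$. Define

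$$Y_2=I-(L'_{\mathcal{BB}})^{-1}\Pi_{\mathcal B}(L'-L),\qquad\text{so that}\quad\|Y_2-I\|\le2\epsilon .$$

Any vector can be written as $h+e$, where $\Pi_{\mathcal B}Lh=0$ and $e$ is supported on $\mathcal B$. The vector $Y_2h$ agrees with $h$ on $\mathcal A$ and satisfies $\Pi_{\mathcal B}L'Y_2h=0$. The vector $Y_2e=(L'_{\mathcal{BB}})^{-1}L_{\mathcal{BB}}e$ is supported on $\mathcal B$.

Thus neither $L$ nor $Y_2^\top L'Y_2$ has a cross term between $h$ and $e$. On $h$, the two forms are given by the two Schur complements. On $e$, they are $L_{\mathcal{BB}}$ and $L_{\mathcal{BB}}(L'_{\mathcal{BB}})^{-1}L_{\mathcal{BB}}$. Hence $Y_2^\top L'Y_2\approx_{C\epsilon}L$.

Put $\bar M=\rho^{-1/2}M_u\rho^{-1/2}$. Equations 5.1 and D.2, together with part 2 of proposition 1, give

$$Q^\top(I-\bar M)Q\sim L,\qquad \|E^\top U^{1/2}\rho^{-1/2}-Q^\top\bar M\|\le C\epsilon+\|E-M\|.\tag{D.3}$$

*Step 4: the weights.* By the Neumann series, the vector $\psi$ of algorithm 2 is nonnegative. Its support $Z$ is the union of the components of $M_u$ that meet $\mathcal A$. It satisfies $M_u\psi=\rho\psi$.

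The landmark graph has edge weights $w_xw_yK_{xy}=\psi_x\psi_y(M_u)_{xy}$, and hence degrees $\tilde d_x=\rho_{xx}\psi_x^2$. These are positive on $Z$. It follows that

$$\Theta=U\rho^{-1}\Pi_Z,\qquad \tilde M=\bar M\Pi_Z .$$

So $\tilde M$ is obtained from $\bar M$ by deleting a direct summand, which has norm at most $\epsilon$ by step 2. Therefore $\tilde L\approx_{2\epsilon}I-\bar M$, and the first claim follows from equation D.3. Multiplying the second expression in equation D.3 on the right by $\Pi_Z$ gives the second claim. ∎

## Appendix E: Proofs of Corollary 1 and Proposition 4

**Proof of Corollary 1.** Part 1 follows from the Courant–Fischer formula, since $\|Yh\|^2$ lies between $(1-\epsilon)\|h\|^2$ and $(1+\epsilon)\|h\|^2$.

For part 2, put $y=Y\tilde\phi$. Then $Ly=\tilde\sigma(YY^\top)^{-1}y$, so $\|Ly-\tilde\sigma y\|\le3\epsilon\tilde\sigma$. Hence $y$ is within $3\epsilon/g$ of the stated span, and it lies in that span if $\tilde\sigma=0$. The last condition in equation 3.1 gives $\|\hat\phi-y\|\le2\epsilon$.

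For part 3, collect the eigenvectors as the columns of $\tilde\Phi$ and $\hat\Phi$. Then $\|\hat\Phi-Y\tilde\Phi\|\le2\epsilon$, and so

$$\|\hat\Phi^\top\hat\Phi-I\|\le\epsilon+4\epsilon\sqrt{1+\epsilon}+4\epsilon^2\le8\epsilon .\qquad∎$$

**Proof of Proposition 4.** For part 1, let $p$ be the largest integer with $2^p+2<1/\epsilon$, and let $N=4^p\ge c/\epsilon^2$. The matrix $H=(\mathbf 1\mathbf 1^\top-2I_4)^{\otimes p}$ is a symmetric Hadamard matrix with row sums $\sqrt N$. Take $R$ disjoint copies of $K=\mathbf 1\mathbf 1^\top+H$.

In each copy, $M$ has the eigenvalue $1$ and $N-1$ eigenvalues of modulus $1/(\sqrt N+1)$. Its trace and its squared Frobenius norm are both at most 2. Every eigenvalue of $L$ satisfies $|1-\sigma_j|>\epsilon\sigma_j$. If any point is omitted, then $\tilde L$ has the eigenvalue $1$, which is too far from every $\sigma_j$. Thus $m=RN$.

For part 2, the tridiagonal matrix with entries $1/2,1,1/2$ is positive semidefinite, and hence so is $K$. Each end group contributes at most $1$ to $\operatorname{tr}M$, and every other group contributes at most $2/k$. So $T\le12R$.

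Equation 3.1 gives $Y\tilde M-MY=(I-YY^\top)LY$, and therefore $\|G-MY\|\le4\epsilon$. Let $h$ be the unit vector that is constant on one end group and zero elsewhere. Then $h^\top Mh\ge4/5$. If neither this group nor its neighbor contained a landmark, we would have $h^\top G=0$. This would give $\|Mh\|\le4\epsilon/\sqrt{1-\epsilon}<4/5$, a contradiction.

Each copy therefore has landmarks near both of its ends. The kernel of $\tilde L$ has dimension $R$, so the landmarks in each copy form a connected graph. They must then meet all the groups from $-(k-1)$ to $k-1$. ∎
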